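\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\Rset{\mathbb{R}}
\def\Cset{\mathbb{C}}
\def\Qset{\mathbb{Q}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\Rz{\mathcal{R}_0}
\def\cT{\mathcal{T}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}

\title{\LARGE \bf Identifiability and observability of the SIR model with quarantine\\
from a single unknown algebraic output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the SIR model with a quarantine compartment and incidence $\beta SI/(N-Q)$ when one scalar output is recorded, without noise, on an arbitrarily short time interval. The output may be any nonconstant algebraic function of the state, and this function need not be known. If the reproduction number exceeds $9/8$, we prove that the record determines the three rates, the proportion of the population in each compartment and the output function itself, for every initial state with $S,I>0$. The same holds for almost all other values of the rates, but the constant $9/8=1.125$ cannot be replaced by $1.108$. Under the same conditions, the total flow into quarantine of several non-interacting regions with distinct trajectories determines the number of regions and the epidemic in each of them.
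\end{abstract}

\section{Introduction}

Fitting an epidemic model to data is meaningful only if different parameters produce different data. This question has been studied for many compartmental models \cite{Evans,survey,Massonis,Kubik}. The usual analysis fixes the measured quantity in advance, and algorithms then decide identifiability for generic parameters and initial states \cite{Hong}. In practice, the link between the compartments and the reported figures is itself uncertain, because of under-reporting, saturation of tests or aggregation over regions. Loman, Browning and Baker \cite{Loman} have recently treated unknown observation maps. For the classical SIR model with known population, they show that the rates and an unknown differentiable function of the single variable $I$, with nonvanishing derivative, are identifiable together.

For the SIQR model with quarantine-adjusted incidence \cite{Hethcote}, the closest result is due to Hamelin, Iggidr, Rapaport, Sallet and Souza \cite[Proposition~1]{source}, see also \cite{ifac}. They prove identifiability and observability from two outputs, the flow into quarantine and the size of the quarantine, when the population size $N$ is known, the initial state is $(N-\varepsilon,\varepsilon,0,0)$ and the reproduction number $\Rz$ exceeds $1$. We show that when $\Rz>9/8$, and for almost all other rates, any one nonconstant algebraic output suffices, even an unknown one, from any initial state with $S,I>0$ (Theorem~\ref{main}). In particular, either output of \cite{source} then determines everything, including $N$. We also separate the contributions of several regions to one output (Theorem~\ref{regions}). Some restriction on the rates is necessary (Section~\ref{examples}). However, with $N$ known and the initial state of \cite{source}, the flow alone suffices for all positive rates (Proposition~\ref{jet}), which contains their result.

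The proofs adapt tools from the study of algebraic relations between solutions of differential equations: Darboux polynomials, invariant foliations as in \cite{Jaoui}, and volume forms as in \cite{FJMN}. Independence theorems of this kind are known for the planar Lotka--Volterra system \cite{DN}. Our expansion near the disease-free plane is in the spirit of the variational methods applied to the SEIR model in \cite{Yagasaki}. The proof of Theorem~\ref{main} uses only classical facts on algebraic functions. That of Theorem~\ref{regions} also relies on \cite{MP,FJM}.

\section{The models}

Let $S$, $I$, $Q$, $R$ be the numbers of susceptible, infectious, quarantined and recovered individuals, and $N$ their sum. The first model of \cite{source} is
\begin{equation}\label{model1}
\left\{\begin{array}{lll}
\dot S&=&-\beta SI/(N-Q)\\
\dot I&=&\beta SI/(N-Q)-(\rho+\alpha)I\\
\dot Q&=&\alpha I-\rho Q\\
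\dot R&=&\rho(I+Q)
\end{array}\right.
\end{equation}
with positive rates $\alpha$ (isolation), $\beta$ (transmission) and $\rho$ (recovery). The \emph{simplified model} has $N$ in place of $N-Q$.

An \emph{epidemic} is a choice of rates and of $N>0$, together with a solution of \eqref{model1} such that $S(0),I(0)>0$ and $Q(0),R(0)\geq0$. Since $S(t)\geq S(0)e^{-\beta t}$, it is defined and analytic for all $t\geq0$, with $S,I>0$ and $Q,R\geq 0$. The function $I+Q=\dot R/\rho$ is integrable with bounded derivative, so $I$ and $Q$ tend to $0$. We put
\[
\gamma:=\alpha+\rho,\qquad \kappa:=\frac\beta\alpha,\qquad \Rz:=\frac\beta\gamma,\qquad
\chi(\mu):=\mu^2-\frac\alpha\beta\,\mu+\frac{\alpha(\beta-\alpha)(\beta-\gamma)}{\rho\beta^2}.
\]

\begin{assum}\label{assum}
The polynomial $\chi$ has no positive rational root, and $\Rz\notin\Qset\cap(0,1)$.
\end{assum}

This holds outside a countable union of algebraic surfaces in the space of rates. \emph{It always holds when $\Rz>9/8$.} Indeed, $r:=\beta-\gamma>\gamma/8$ gives
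\[
4(\beta-\alpha)(\beta-\gamma)-\alpha\rho=4r(r+\rho)-(\gamma-\rho)\rho>(\gamma/4-\rho)^2\geq0,
\]
so that $\chi$ has no real root.

In the variables $X:=\alpha S/N$, $Y:=\alpha I/N$, $P:=1-Q/N$, and with $q:=1-P$, the model reads
\begin{equation}\label{XYP}
\dot X=-\kappa\frac{XY}{P},\qquad \dot Y=\Big(\kappa\frac XP-\gamma\Big)Y,\qquad \dot P=\rho q-Y.
\end{equation}
We shall also use $s:=X/P$, $p:=Y/P$, $w:=1/P$, which satisfy
\begin{equation}\label{LV}
\dot s=s\big(\rho-\rho w-(\kappa-1)p\big),\qquad
\dot p=p(\kappa s-\gamma+\rho-\rho w+p),\qquad
\dot w=w(\rho-\rho w+p).
\end{equation}

\section{The identification problem}

The \emph{trajectory} of an epidemic is the function $x:=(S,I,Q)/N$. A \emph{sensor} is a nonconstant real-analytic function $h$, on a connected open subset of $\Rset^3$, which is algebraic: $\sum_j a_jh^j=0$ for some polynomials $a_j$ that are not all zero. We observe
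\[
y(t)=h(x(t)),\qquad t\in\mathcal I,
\]
where $\mathcal I\subset(0,\infty)$ is a nonempty open interval on which $x$ stays in the domain of $h$. Examples are the two outputs $y_1=\alpha I$ and $y_2=Q$ of \cite{source}, the incidence, the cumulative number of infections, and all nonconstant rational functions of these. The coefficients of $h$, and even its degree, may be unknown.

\begin{defi}\label{defi}
An epidemic is \emph{universally identifiable and observable} if the following holds. Take any epidemic, with arbitrary rates $\tilde\alpha,\tilde\beta,\tilde\rho$, size $\tilde N$ and trajectory $\tilde x$, and any sensors $h,\tilde h$ such that $h\circ x=\tilde h\circ\tilde x$ on some interval $\mathcal I$. Then
\[
(\tilde\alpha,\tilde\beta,\tilde\rho)=(\alpha,\beta,\rho),\qquad \tilde x(t)=x(t)\ \text{ for all }t\geq0,\qquad \tilde h=h\ \text{ on a neighborhood of }x(\mathcal I).
\]
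An epidemic is \emph{exceptional} if its trajectory lies on an algebraic curve.
\end{defi}

\begin{theo}\label{main}
An epidemic of \eqref{model1} is universally identifiable and observable if and only if it is not exceptional. Under Assumption~\ref{assum}, and in particular when $\Rz>9/8$, no epidemic is exceptional.
\end{theo}

The proof occupies the next two sections. An unknown sensor can absorb a change of $N$, but the outputs of \cite{source} cannot.

\begin{coro}\label{oneoutput}
An epidemic that is not exceptional is determined among all epidemics, with its rates, its size $N$ and its initial state, by $y_1$ alone or by $y_2$ alone on any interval $\mathcal I$.
\end{coro}

\begin{proof}
The sensors are $\alpha Nx_2$ and $Nx_3$, so equality of the rates and of the sensors gives $\tilde N=N$.
\end{proof}

\section{Analysis of the trajectories}

Regard $X,Y,P$ as indeterminates, and let $D$ be the derivation defined by \eqref{XYP}. It preserves the ring $\mathcal A:=\Cset[X^{\pm1},Y^{\pm1},P^{\pm1}]$ and extends uniquely to the algebraic closure $\KK$ of $\Cset(X,Y,P)$. By a monomial we mean a unit of $\mathcal A$.

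\begin{lem}\label{darboux}
(a) If a nonzero $F\in\mathcal A$ divides $DF$, then $F$ is a monomial.

(b) If $f\in\KK\setminus\{0\}$ and $Df=cf$ with $c\in\Cset$, then $f\in\Cset$ and $c=0$.
\end{lem}

\begin{proof}
(a) We may assume that $F$ is a polynomial prime to $XYP$. As $PD$ is a quadratic polynomial vector field,
\[
P\,DF=(k_0+k_1X+k_2Y+k_3P)F,\qquad k_j\in\Cset.
\]
Setting $Y=0$ and comparing the lowest powers of $P$ gives $k_1=0$. Doing the same with $X=0$ gives $k_0+k_2Y=a(\rho-Y)$, where $a$ is the order of $F(0,Y,P)$ in $P$. Hence $H:=F/P^a$ satisfies $DH=cH$ with $c=k_3+a\rho$. On $Y=0$ this reads $\rho q\,\partial_PH=cH$, so
\begin{equation}\label{H0}
H(X,0,P)=f(X)\,q^b\neq0,\qquad b=-c/\rho\in\{0,1,2,\dots\}.
\end{equation}
Put $U:=X+Y$ and write $D=D_0-Y\mathcal E$, where $D_0:=-\gamma Y\partial_Y+\rho q\,\partial_P$ and
\[
\mathcal E(X^jU^kP^l)=(\kappa j+l)X^jU^kP^{l-1}.
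\]
Let $H_j$ be the part of $H$ of degree $j$ in $(X,Y)$, and $n$ the top degree. The terms of degree $n+1$ in $DH=cH$ give $\mathcal EH_n=0$, that is $H_n=\sum_jc_jX^jU^{n-j}P^{-\kappa j}$. On $Y=0$ this is nonzero and contains no positive power of $P$. Comparison with \eqref{H0} yields $b=c=0$ and $H_n=c_0U^n$.

If $n\geq1$, the terms of degree $n$ give $\mathcal E(H_{n-1}+n\gamma c_0PU^{n-1})=0$. Elements of $\ker\mathcal E$ contain no positive power of $P$, so $H(X,0,P)$ contains the term $-n\gamma c_0PX^{n-1}$. This contradicts \eqref{H0} with $b=0$. Thus $H$ is constant.

(b) Let $f^n+a_1f^{n-1}+\dots+a_n=0$ be the minimal equation of $f$ over $\Cset(X,Y,P)$. Applying $D-nc$ gives $Da_j=jca_j$, so it suffices to treat a rational $f$. Its coprime numerator and denominator satisfy the hypothesis of (a), hence $f$ is a constant multiple of some $X^jY^kP^l$. Then
\[
Df/f=\kappa k\,s-(\kappa j+l)\,p+\rho l\,w-\gamma k-\rho l,
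\]
which is constant only for $j=k=l=0$.
\end{proof}

\begin{prop}\label{dense}
The functions $X,Y,P$ of an epidemic that is not exceptional are algebraically independent over $\Cset$. Under Assumption~\ref{assum}, no epidemic is exceptional.
\end{prop}

\begin{proof}
The field generated by the three functions has positive transcendence degree, since $\dot X<0$. If this degree were $2$, their relations would be the multiples of one irreducible polynomial $F$. Then $F$ would divide $P\,DF$, and would be a monomial by Lemma~\ref{darboux}, which is impossible since $XYP>0$. This proves the first assertion.

Suppose now that the degree is $1$ and that Assumption~\ref{assum} holds. Then $X,Y,P$ are nonconstant meromorphic functions on a compact Riemann surface $\Gamma$, which carries a meromorphic form $dt$ such that $df=\dot f\,dt$. With $U:=X+Y$ and $Z:=U-\gamma P$, one has
\begin{equation}\label{forms}
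dU=-\gamma Y\,dt=\frac\gamma\kappa\,P\,\frac{dX}X,\qquad dZ=-\gamma\rho q\,dt,\qquad Y=\rho q\,\frac{dU}{dZ}.
\end{equation}
We contradict the residue theorem by showing that the residues of
\[
\eta:=P\,\frac{dY}{Y}=(\kappa X-\gamma P)\,dt
\]
have a positive sum.

\smallskip
\emph{Points where $P$ is finite.} By \eqref{forms}, $dU$ has at most a simple pole, so $U$ and $Z$ are finite. Suppose that $X$ has a pole. As $dU$ is regular, $P$ vanishes, and $X\sim cP^e$ with $e<0$. Then $dU/dZ\to e/(e-\kappa)$, so $Y$ and $X=U-Y$ are finite, a contradiction. Thus $X$ and $Y$ are finite. The residue of $\eta$ is the value of $P$ times the order of $Y$. If it is nonzero, then $dt$ has a pole while $q\,dt$ is regular, so $P=1$. These residues are therefore nonnegative integers.

At least one of them is positive. Indeed, $(Y(t),P(t))\to(0,1)$ as $t\to\infty$. So $(0,1)$ lies on the irreducible plane curve containing $(Y(t),P(t))$, and $\Gamma$ maps onto the projective closure of this curve.

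\smallskip
\emph{Poles of $P$.} Write $X\sim cP^e$ with $c\neq0$ and $e\in\Qset$. By \eqref{forms},
\[
s+p=U/P\to\gamma e/\kappa,\qquad dU/dP\to\gamma e/\kappa,\qquad dZ/dP\to\gamma(e-\kappa)/\kappa,\qquad p=\rho(w-1)\,dU/dZ.
\]

\emph{The case $e\neq\kappa$ does not occur.} Here $p\to p_*:=\rho e/(\kappa-e)$ and $s\to s_*:=\gamma e/\kappa-p_*$, so $e\leq1$. If $e<1$, then $s_*=0$, which means $e=\Rz$ or $e=0$. Assumption~\ref{assum} excludes the first value. For the second, $s$ and $p$ tend to $0$, and \eqref{XYP} gives $(P/Y)\,dY/dP\to\gamma/\rho>1$, which contradicts $Y/P\to0$.

Hence $e=1$ and $p_*=\rho/(\kappa-1)$. By \eqref{LV}, the functions $a:=s-s_*$ and $b:=p-p_*(1-w)$ vanish at the point and satisfy
\[
\dot a=-(\kappa-1)s\,b,\qquad \dot b=\kappa p\,a+(p-\rho w)\,b,\qquad\text{while}\quad \dot w/w\to\kappa p_*\neq0.
\]
They are not both identically zero. Otherwise $Y=-p_*q$ would force $p_*<0$, and $\dot Y=-\kappa p_*Y$ would contradict $Y(t)\to0$. The leading exponent of $(a,b)$ as a Puiseux series in $w$ is thus a positive rational eigenvalue of
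\[
\frac1{\kappa p_*}\begin{pmatrix}0&-(\kappa-1)s_*\\ \kappa p_*&p_*\end{pmatrix}.
\]
Since $s_*=(\beta-\gamma)/(\kappa(\kappa-1))$, the characteristic polynomial of this matrix is $\chi$. This contradicts Assumption~\ref{assum}.

\smallskip
\emph{In the case $e=\kappa$ the residue is zero.} Here $p\to\infty$, hence $s\to\infty$ and $\kappa>1$. Put
\[
\nu:=\frac1{\kappa-1}\in\Qset,\qquad \sigma:=\frac1s,\qquad \zeta:=\frac ZP,\qquad T:=\frac P{\dot P},
\]
so that $\zeta\to0$ and $1/T=s-\zeta-\gamma-\rho+\rho w$. We expand in Puiseux series of $\psi:=c^{-1}P^{1-\kappa}$, and write $f_j$ for the coefficient of $\psi^j$ in $f$. Then $\sigma\sim T\sim\psi$, the function $w$ is a constant multiple of $\psi^\nu$, and $dt=-\nu T\,d\psi/\psi$. With $\vartheta:=\psi\,d/d\psi$, the dynamics become
\[
\vartheta\sigma=\sigma+\nu\kappa\rho(1-w)\sigma T,\qquad
T=\sigma+\sigma T(\gamma+\rho+\zeta-\rho w),\qquad
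\vartheta\zeta=\nu\zeta-\nu\gamma\rho(1-w)T.
\]
The terms containing $w$ have order larger than $\nu$. For $0<j\leq\nu$ we get
\[
(j-1)\sigma_j=\nu\kappa\rho\,(\sigma T)_j,\qquad
T_j=\sigma_j+\big(\sigma T(\gamma+\rho+\zeta)\big)_j,\qquad
(\nu-j)\zeta_j=\nu\gamma\rho\,T_j .
\]
The exponents form a discrete set, the products involve only exponents smaller than $j$, and $\sigma_1=T_1=1$. By induction, $\sigma_j$ and $T_j$ for $0<j\leq\nu$, and $\zeta_j$ for $0<j<\nu$, are positive when $j$ is an integer and zero otherwise. The last equation gives $T_\nu=0$, so $\nu$ is not an integer. Consequently $(\zeta T)_\nu=0$, and $Z\,dt=-\nu\zeta T\,d\psi/(w\psi)$ has no residue. Finally,
\[
\eta=\kappa Z\,dt-\kappa Y\,dt+\gamma(\kappa-1)(dt-q\,dt),
\]
where $dt$ is regular and $Y\,dt$, $q\,dt$ are exact by \eqref{forms}. So $\eta$ has no residue at this point, which ends the proof.
\end{proof}

\section{Analysis of the first model}

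In this section the rates are arbitrary, and $X,Y,P$ are again indeterminates. Let $\EE\subset\FF$ be the algebraic closures of $\Cset(X)$ and $\Cset(X,P)$. We embed $\KK$ in the field of Puiseux series in $Y$ over $\FF$, and denote by $v$ the order in $Y$, with $v(0)=\infty$. Elements of $\FF$ can in turn be expanded over $\EE$ in powers of $P$, or of $q$, and we fix one embedding for each purpose. Put
\[
\delta:=\rho q\,\partial_P,\qquad \ell:=\kappa X/P-\gamma.
\]
The kernel of $\delta$ in $\FF$ is $\EE$. From \eqref{XYP}, omitting terms of higher order,
\begin{equation}\label{lead}
f=f_0Y^m+\cdots\quad\Longrightarrow\quad Df=\big((\delta+m\ell)f_0\big)\,Y^m+\cdots
\end{equation}

\begin{lem}\label{coef}
Let $\xi\in\EE\setminus\Cset$, $g\in\Cset$ and $\cT:=\delta+\xi/P-g$, an $\EE$-linear operator on $\FF$.

(a) $\cT$ is injective. \qquad (b) If $g>0$, then $1/P\notin\cT\FF$. \qquad (c) $1/P\notin\delta\FF$.
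\end{lem}

\begin{proof}
(a) If $f\neq0$ has order $r\in\Qset$ at $P=0$, then $\cT f=0$ forces $\rho r+\xi=0$, which is impossible.

(b) Let $\cT f=1/P$. Averaging over conjugates, we may take $f\in\EE(P)$. Then $\rho Pq\,\partial_Pf+(\xi-gP)f=1$, so finite poles of $f$ can only lie at $0$ or $1$. A pole of order $r$ there would require $\xi=\rho r$ or $\xi=g-\rho r$. Thus $f$ is a polynomial, with leading term $f_rP^r$. The left side then contains $-(\rho r+g)f_rP^{r+1}\neq0$, a contradiction.

(c) The derivative of a Puiseux series in $P$ has no term in $1/P$, whereas $1/(\rho Pq)$ has one.
\end{proof}

By \eqref{lead} and part (a),
\begin{equation}\label{order}
v(Df+cf)=v(f)\qquad\text{whenever } v(f)\neq0 \text{ and } c\in\Cset.
\end{equation}

We first show that the state is algebraic over any output and its first two derivatives.

\begin{prop}\label{generate}
For every $y\in\KK\setminus\Cset$, the elements $y$, $Dy$, $D^2y$ are algebraically independent over $\Cset$.
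\end{prop}

\begin{proof}
Otherwise the differentials of these elements span over $\KK$ a space $M$ of dimension $1$ or $2$, which is stable under the Lie derivative $L_D$. If $\dim M=2$, the forms in $M$ that vanish on $D$ make up a stable line, because $Dy\neq0$ by Lemma~\ref{darboux}(b). In both cases there is a nonzero form $\omega=A\,dX+B\,dY/Y+C\,dP$ with $L_D\omega=f\omega$, where $A,B,C,f\in\KK$. In coordinates,
\begin{align}
DA+\kappa(B-YA)/P&=fA,\label{eA}\\
DB-Y(\kappa XA/P+C)&=fB,\label{eB}\\
DC-\rho C-\kappa X(B-YA)/P^2&=fC.\label{eC}
\end{align}
The function $g:=\omega(D)=-\kappa XYA/P+\ell B+(\rho q-Y)C$ satisfies $Dg=fg$. We are free to multiply $\omega$ by a nonzero element of $\KK$.

\smallskip
\emph{Case $g\neq0$.} Take $g=1$, so that $f=0$. Averaging over conjugates, we may take $A,B,C$ rational. Suppose that an irreducible $F\in\mathcal A$ occurs in their denominators, with largest multiplicity $r$. By \eqref{eA}--\eqref{eC}, it occurs with multiplicity at most $r$ in the denominators of $DA$, $DB$, $DC$. This forces $F$ to divide $DF$, against Lemma~\ref{darboux}. Hence $A,B,C\in\mathcal A$.

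Let $m:=\min(v(A),v(B),v(C))$. If $m<0$, then \eqref{eB} and \eqref{order} give $v(B)>m$, after which \eqref{eA} and \eqref{eC} give $v(A),v(C)>m$. This is absurd, so $m\geq0$. We can therefore evaluate $g$ at $(X,Y,P)=(\gamma/\kappa,0,1)$, where it vanishes. This contradicts $g=1$.

\smallskip
\emph{Case $g=0$.} If $A=0$, then \eqref{eA} and \eqref{eB} give $\omega=0$. So take $A=1$. Eliminating $f$, we obtain
\[
DB=\frac\kappa PB^2+\frac{\kappa X}PY+Y\Big(C-\frac\kappa PB\Big),\qquad C=\frac{\kappa XY/P-\ell B}{\rho q-Y}.
\]
Let $m:=v(B)$. The last term of the first equation has order at least $\min(2,m+1)$. In particular $B\neq0$, and we write $B=B_0Y^m+\cdots$. If $m<0$, nothing can cancel the leading term of $B^2$. If $m=0$, then $\delta(1/B_0)=-\kappa/P$, against Lemma~\ref{coef}(c). If $m>0$, then \eqref{order} forces $m=1$ and $(\delta+\ell)B_0=\kappa X/P$, against Lemma~\ref{coef}(b).
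\end{proof}

Next, we show that no nontrivial algebraic change of variables preserves the form of the model.

\begin{prop}\label{rigid}
Let $\tilde X,\tilde Y,\tilde P\in\KK$ be algebraically independent over $\Cset$. Suppose that, for the derivation $D$, they satisfy \eqref{XYP} with positive constants $\tilde\kappa,\tilde\gamma,\tilde\rho$. Then $(\tilde\kappa,\tilde\gamma,\tilde\rho)=(\kappa,\gamma,\rho)$ and $(\tilde X,\tilde Y,\tilde P)=(X,Y,P)$.
\end{prop}

\begin{proof}
\emph{Step 1: the recovery rate.} The form $\Omega:=\frac{dX}X\wedge\frac{dY}Y\wedge dP$ satisfies $L_D\Omega=-\rho\Omega$. Its analogue $\tilde\Omega=J\Omega\neq0$ satisfies $L_D\tilde\Omega=-\tilde\rho\tilde\Omega$, so $DJ=(\rho-\tilde\rho)J$. By Lemma~\ref{darboux}(b),
\[
\tilde\rho=\rho,\qquad J\in\Cset\setminus\{0\}.
\]
Now $J$ is the determinant whose rows are obtained by applying $X\partial_X$, $Y\partial_Y$, $\partial_P$ to $(\log\tilde X,\log\tilde Y,\tilde P)$. If $v(\tilde X)$, $v(\tilde Y)$, $v(\tilde P)$ were all zero, the second row would have positive order and the others nonnegative order, giving $v(J)>0$. So one of these three orders is nonzero.

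\smallskip
\emph{Step 2: the disease-free plane.} Expanding first in $Y$ and then in $q$, each nonzero $f\in\KK$ has a leading term $cY^mq^n$ with $c\in\EE$. Zero and the elements with $(m,n)\geq(0,0)$ in lexicographic order form a ring $\mathcal O$. Taking the constant term is a homomorphism $\pi:\mathcal O\to\EE$. By \eqref{lead},
\begin{equation}\label{logder}
Df/f\in\mathcal O,\qquad \pi(Df/f)=m(\kappa X-\gamma)-n\rho .
\end{equation}
For $f\in\mathcal O$ it follows that $\pi(Df)=0$, since either $\pi(f)=0$ or $m=n=0$.

Let $(\tilde s,\tilde p,\tilde w):=(\tilde X,\tilde Y,1)/\tilde P$. The identities
\begin{equation}\label{three}
D\tilde X/\tilde X=-\tilde\kappa\tilde p,\qquad D\tilde Y/\tilde Y=\tilde\kappa\tilde s-\tilde\gamma,\qquad D\tilde P/\tilde P=\rho\tilde w-\rho-\tilde p
\end{equation}
show that $\tilde s,\tilde p,\tilde w\in\mathcal O$. Their image $(s_*,p_*,w_*)$ under $\pi$ is thus an equilibrium of \eqref{LV} with constants $\tilde\kappa,\tilde\gamma,\rho$. By Step~1 and \eqref{logder}, it is not in $\Cset^3$.

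An equilibrium with $w_*=0$ has either $s_*=0$ and $p_*\in\{0,\tilde\gamma-\rho\}$, or $(\tilde\kappa-1)p_*=\rho$ and $\tilde\kappa s_*=\tilde\gamma-\rho-p_*$. It lies in $\Cset^3$ in both cases, so $w_*\neq0$. Then $\rho-\rho w_*+p_*=0$ and $s_*p_*=p_*(\tilde\kappa s_*-\tilde\gamma)=0$, whence $p_*=0$ and $w_*=1$. By \eqref{logder} and \eqref{three}, $v(\tilde X)=v(\tilde P)=0$. Finally $m:=v(\tilde Y)=v(\tilde p)$ is nonnegative, and is positive by Step~1.

\smallskip
\emph{Step 3: the leading coefficients.} Let $\bar X,\bar Y,\bar P\in\FF$ be the leading coefficients of $\tilde X,\tilde Y,\tilde P$ in $Y$. They satisfy
\begin{equation}\label{bars}
\delta\bar X=0,\qquad \delta\bar P=\rho(1-\bar P),\qquad \delta\bar Y/\bar Y=\tilde\kappa\bar X/\bar P-\tilde\gamma-m\ell .
\end{equation}
Hence $\bar X\in\EE$ and $\bar P=1-bq$ with $b\in\EE$. Multiply the last equation by $P$ and evaluate at $P=0$. The left side gives $\rho r$ for some $r\in\Qset$. If $b\neq1$, the right side gives $-m\kappa X\notin\Cset$. Therefore $\bar P=P$ and $\tilde\kappa\bar X=m\kappa X+\rho r$. The term of order zero of $J$ is then
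\[
m\,\frac{X\partial_X\bar X}{\bar X}=\frac{m^2\kappa X}{m\kappa X+\rho r}.
\]
As $J$ is constant, $r=0$. With $\xi:=\kappa X$, we have obtained
\[
\bar P=P,\qquad \tilde\kappa\bar X=m\xi,\qquad \delta\bar Y=(m\gamma-\tilde\gamma)\bar Y.
\]

\emph{Step 4: the other rates.} The elements $F:=\tilde\kappa\tilde X-m\xi$ and $G:=\tilde P-P$ have positive order, and
\[
DF=\frac{m\xi\kappa}{P}\,Y-\frac{\tilde\kappa^2\tilde X}{\tilde P}\,\tilde Y,\qquad DG+\rho G=Y-\tilde Y.
\]
Write $F_j$, $G_j$ for the coefficients of $Y^j$, and apply \eqref{lead} and \eqref{order}. If $m>1$, then $v(F)=1$ and $(\delta+\xi/P-\gamma)F_1=m\xi\kappa/P$. If $m<1$, then $v(F)=m$ and $(\delta+m\xi/P-\tilde\gamma)(F_m/\bar Y)=-m\xi\tilde\kappa/P$. Both contradict Lemma~\ref{coef}(b). So $m=1$ and $v(F),v(G)\geq1$. With $\cT:=\delta+\ell$, the coefficients of $Y$ give
\begin{equation}\label{first}
\cT F_1=(\kappa-\tilde\kappa\bar Y)\frac\xi P,\qquad \cT\Big(\frac{G_1}q\Big)=\frac{1-\bar Y}q.
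\end{equation}
Using $1/(Pq)=1/P+1/q$, one also computes
\begin{equation}\label{second}
\cT\Big(\frac1q\Big)=\frac\xi P+\frac{\xi-\gamma+\rho}q,\qquad
\cT\Big(\frac{\bar Y}q\Big)=\bar Y\Big(\frac\xi P+\frac{\xi-\tilde\gamma+\rho}q\Big).
\end{equation}
These four identities combine into
\[
\cT\Big(\frac{\kappa-\tilde\kappa\bar Y-\tilde\kappa(\xi-\tilde\gamma+\rho)G_1}{q}-F_1\Big)
=\frac{\kappa(\xi-\gamma+\rho)-\tilde\kappa(\xi-\tilde\gamma+\rho)}{q}.
\]
By \eqref{second} and Lemma~\ref{coef}(b), $1/q\notin\cT\FF$. The numerator on the right lies in $\EE$, so it must vanish. As $\xi\notin\Cset$, this gives $\tilde\kappa=\kappa$ and $\tilde\gamma=\gamma$. Then $\bar Y\in\EE$, and the second identity of \eqref{first} gives $\bar Y=1$.

\smallskip
\emph{Step 5: the state.} The elements $\tilde X-X$, $\tilde P-P$ and $\tilde Y/Y-1$ have positive order. Suppose that the least of these orders, $j$, is finite. By \eqref{XYP}, $D(\tilde X-X)$ and $(D+\rho)(\tilde P-P)$ have order at least $j+1$. By \eqref{order}, so do $\tilde X-X$ and $\tilde P-P$. Then so does
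\[
D(\tilde Y/Y-1)=\kappa\,(\tilde Y/Y)\,(\tilde X/\tilde P-X/P),
\]
and hence $\tilde Y/Y-1$. This contradicts the choice of $j$, so the three elements are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The last assertion is in Proposition~\ref{dense}. For an exceptional epidemic, some nonzero real polynomial $F$ vanishes on the trajectory. The distinct sensors $x_1$ and $x_1+F$ then give the same output, so the property of Definition~\ref{defi} fails.

For the converse, we make two remarks on an analytic function $h$ that satisfies a nontrivial relation $\sum_ja_jh^j=0$ on a connected open set.
\begin{enumerate}
\item For any trajectory $x$, the function $h\circ x$ is algebraic over $\Cset(x)$. Indeed, let $\partial$ be a partial derivative of least order, possibly zero, such that some $(\partial a_j)\circ x$ is not identically zero. Leibniz's rule gives the nontrivial relation $\sum_j\big((\partial a_j)\circ x\big)(h\circ x)^j=0$.
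\item If the components of $x$ are algebraically independent and $h\circ x=0$ on an interval, then $h=0$. Otherwise we could divide the relation by a power of $h$ to have $a_0\neq0$, and would get $a_0\circ x=0$.
\end{enumerate}

Let the epidemic be non-exceptional, and let $y=h\circ x=\tilde h\circ\tilde x$ on $\mathcal I$. We work in the field of meromorphic germs at any $t_0\in\mathcal I$. By Proposition~\ref{dense}, the germs that are algebraic over $\Cset(x)$ can be identified with a differential subfield of $\KK$. By the two remarks, $y\in\KK\setminus\Cset$. So $y,\dot y,\ddot y$ are algebraically independent by Proposition~\ref{generate}.

These three germs are also algebraic over $\Cset(\tilde x)$. Hence $\tilde X,\tilde Y,\tilde P$ are algebraically independent and are algebraic over $\Cset(y,\dot y,\ddot y)$, so they belong to $\KK$. Proposition~\ref{rigid} shows that the two epidemics have the same $\rho$, the same $\alpha=\gamma-\rho$, the same $\beta=\kappa\alpha$ and the same trajectory near $t_0$, hence for all $t\geq0$. The second remark, applied to $h-\tilde h$ on a ball around $x(t_0)$, gives $\tilde h=h$ there.
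\end{proof}

\section{Analysis of aggregated outputs}

Reported figures often add up several regions. We call \emph{regular family} a finite family of non-interacting epidemics of \eqref{model1}, each with its own rates and size, that are not exceptional and have pairwise distinct trajectories $x^1,\dots,x^n$. Non-exceptionality is automatic when each region satisfies Assumption~\ref{assum}.

\begin{theo}\label{regions}
The $3n$ components of the trajectories of a regular family are algebraically independent over $\Cset$. If two regular families with sensors satisfy
\[
\sum_{j=1}^nh_j(x^j(t))=\sum_{j=1}^{\tilde n}\tilde h_j(\tilde x^j(t)),\qquad t\in\mathcal I,
\]
then $\tilde n=n$ and, after renumbering, the rates and trajectories coincide and each $h_j-\tilde h_j$ is constant near $x^j(\mathcal I)$. In particular, the total flow $\sum_j\alpha_jI_j$ determines a regular family among regular families, including the sizes $N_j$.
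\end{theo}

The proof uses three known facts about a nonalgebraic type $\mathfrak p=\mathrm{tp}(a/\Cset)$ of finite rank in a saturated differentially closed field whose constants contain $\Cset$. For our solutions, independence means algebraic independence of the fields that they generate. The type is \emph{minimal} if each realization is either independent from, or algebraic over, any differential extension of $\Cset$.
\begin{itemize}
\item[(F1)] If the fields generated by finitely many independent realizations of $\mathfrak p$ have no constants outside $\Cset$, then $\mathfrak p$ is orthogonal to the constants (see \cite[Chapter~1, Section~4.3]{Pillay}).
\item[(F2)] Suppose that $\mathfrak p$ is orthogonal to the constants, and that $a$ is algebraic over the differential field $\Cset\langle b\rangle$ for every $b\in\Cset\langle a\rangle\setminus\Cset$. Then $a$ is interalgebraic over $\Cset$ with a tuple of independent realizations of a minimal type over $\Cset$ \cite[Propositions~2.3 and~5.2]{MP}.
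\item[(F3)] If any two distinct realizations of $\mathfrak p$ are independent, then so is any finite set of distinct realizations \cite[Theorem~3.9]{FJM}.
\end{itemize}

\begin{proof}
Let $\mathfrak p$ be the type of a solution of \eqref{XYP} with algebraically independent components.

We first check the hypothesis of (F1). Let $F\neq0$ be a polynomial in several copies of $(s,p,w)$ with $DF=\Lambda F$ for a polynomial $\Lambda$. As \eqref{LV} is quadratic, $\Lambda$ is affine. So $\Lambda=\Lambda_1+\Lambda'$, where $\Lambda_1$ involves only the first copy and $\Lambda'$ only the others. Write $F=\sum_kF_kG_k$, with $F_k$ in the first copy and $G_k$ linearly independent in the others. Then
\[
\sum_k\big((D-\Lambda_1)F_k\big)G_k=\sum_kF_k\,(\Lambda'-D)G_k,
\]
so the span $V$ of the $F_k$ is stable under $D-\Lambda_1$. It contains an eigenvector, which is a monomial $M$ by Lemma~\ref{darboux}(a). The space $M^{-1}V$ is stable under $D$, and its only eigenvectors are constants by Lemma~\ref{darboux}(b). If $\dim V>1$, it thus contains an element $H$ with $DH=1$, against Proposition~\ref{generate}. Applying this to each copy, we find that $F$ is a product of monomials. The same is then true of any nonzero rational first integral. The logarithmic derivatives of its factors involve separate variables and add up to zero, so they are constant. By Lemma~\ref{darboux}(b), the first integral is constant.

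By Proposition~\ref{generate}, (F2) applies, and a realization of $\mathfrak p$ is already algebraic over the first member of the resulting tuple. Hence $\mathfrak p$ is minimal. If two solutions with algebraically independent components are dependent, whether or not their rates agree, one is therefore algebraic over the other. By Proposition~\ref{rigid}, they are equal and have the same rates. In particular, (F3) applies to $\mathfrak p$.

Suppose that $a_1,\dots,a_k$ is a minimal dependent subfamily of a regular family, so that $k\geq3$. Over $B:=(a_4,\dots,a_k)$, the solutions $a_1,a_2,a_3$ are pairwise independent and each is algebraic over the other two. Take copies $b_1,\dots,b_r$ of $a_2$ and $c_1,\dots,c_r$ of $a_3$, all independent over $B$. Choose $a_{ij}$ such that $(a_{ij},b_i,c_j)$ has the type of $(a_1,a_2,a_3)$ over $B$. If $a_{ij}=a_{i'j'}$ with $i\neq i'$, then $b_i$ is algebraic over $B,b_{i'},c_j,c_{j'}$, which is false. The case $j\neq j'$ is symmetric. So the $a_{ij}$ are distinct, hence independent by (F3). Counting transcendence degrees gives $3r^2\leq6r+3(k-3)$, which fails for large $r$. This proves the first assertion.

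Now apply it to the set of all trajectories occurring in the two families, and group the terms of the identity by trajectory. Each group is algebraic both over the field of its own trajectory and over the field of the others, so it is constant. By the second remark in the proof of Theorem~\ref{main}, no group consists of a single term. Each trajectory thus occurs in both families, and Theorem~\ref{main} gives the conclusion. For the total flow, the sensors are $\alpha_jN_jx_2$, which gives $N_j$.
\end{proof}

\section{Analysis of the simplified model}

These results depend on the denominator $N-Q$. The simplified model inherits the known scaling symmetries of the SIR model \cite{survey}. For $1<c<\gamma/\alpha$, the change
\[
(\alpha,\beta,\rho,S,I)\longmapsto(c\alpha,\;c\beta,\;\gamma-c\alpha,\;S/c,\;I/c)
\]
preserves $N$, $y_1$ and the equations for $S$ and $I$. For $c>1$, the change $(\beta,N)\mapsto(c\beta,cN)$ preserves both $y_1$ and $y_2$. In each case the remaining individuals are placed in $R(0)$. Hence the conclusions of Theorem~\ref{main} and Corollary~\ref{oneoutput} on identifiability fail for every epidemic of the simplified model.

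\section{Parameter estimation}

We return to \eqref{model1} and show that finitely many exact data suffice. In the setting of \cite{source}, the estimation reduces to one monotone scalar equation, with no assumption on the rates.

\begin{prop}\label{jet}
Let $N$ be known and let the initial state be $(N-\varepsilon,\varepsilon,0,0)$. The map sending $(\alpha,\beta,\rho,\varepsilon)\in(0,\infty)^3\times(0,N)$ to the values at $t=0$ of $y_1$ and of its first three derivatives is injective.
\end{prop}

\begin{proof}
Put $u:=\kappa X/P>0$, $k:=\kappa-1$ and $g:=\dot Y/Y=u-\gamma$. Since $Y=y_1/N$, the data determine $Y,g,\dot g,\ddot g$ at $t=0$. One has $\dot g=\dot u=-u(kY+\rho q)/P$. We differentiate once more and evaluate everything at $t=0$, where $q=0$ and $\dot q=Y$. This gives two known numbers
\[
a:=-\dot g/Y=ku,\qquad b:=-\ddot g/Y-a(g+Y)=\rho u-akY.
\]
Moreover $X+Y=\alpha$ at $t=0$, so that
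\[
\alpha=Y+\frac u{1+k},\qquad \rho=u-g-\alpha=\varphi(k):=\frac a{1+k}-g-Y.
\]
If $a=0$, then $k=0$, $\rho=\varphi(0)$ and $u=b/\rho$. Otherwise $k$ lies in the interval $\{k>-1:\ ak>0,\ \varphi(k)>0\}$ and solves
\[
\varphi(k)/k-kY=b/a.
\]
On this interval the left side has derivative $-a/(k(1+k)^2)-\varphi(k)/k^2-Y<0$. So $k$ is determined, and so are $u=a/k$ and $\rho$. In both cases we then recover $\alpha$, $\beta=(1+k)\alpha$ and $\varepsilon=y_1(0)/\alpha$.
\end{proof}

Four is the least possible number of data, since no continuous map from an open subset of $\Rset^4$ to $\Rset^3$ is injective. When $N$ and the initial state are unknown, samples can be used instead.

\begin{coro}
Let $\tau>0$ and let $y$ be $y_1$ or $y_2$. For almost every $(t_1,\dots,t_{15})\in(0,\tau)^{15}$, the values $y(t_1),\dots,y(t_{15})$ distinguish every non-exceptional epidemic from every other epidemic.
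\end{coro}

\begin{proof}
Sontag \cite{Sontag} considers a scalar response that is analytic in a parameter, ranging over an analytic manifold of dimension $r$, and in an experiment, ranging over a connected analytic manifold. He proves that almost every list of $2r+1$ experiments separates all pairs of parameters that some experiment separates. Take as experiments the times in $(0,\tau)$. Take as parameters the points $(\alpha,\beta,\rho,N,S(0),I(0),Q(0))$ of the open subset of $\Rset^7$ where the solution exists on $[0,\tau]$ with $Q<N$. Corollary~\ref{oneoutput} concludes.
\end{proof}

\section{Illustrations}\label{examples}

Exceptional epidemics do exist. The two solutions of \eqref{XYP} below can be checked by substitution.

\smallskip
\emph{A family with the same flow.} For $2/3<c<1$, take $\rho=1/c$, $\gamma=1+c$ and $\kappa=2c/(2c-1)$, so that $\alpha>0$ and $\Rz<1$. With $u=u_0e^{-t}$ and $z=c+(1-c)u$, a solution is
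\[
\kappa X=\frac{z^2}c,\qquad \kappa Y=\frac{2(z-c)(1-z)}{c(1-c)},\qquad P=\frac{z(1-z)}{c(1-c)}.
\]
At $z=c$ one has $Y=0$, $P=1$, $dP/dz<0$ and $S/N=c/\beta<1$. So this is an epidemic for small $u_0>0$, uniformly for $c$ in a compact subinterval. Choosing $N=N_0c^2/((2c-1)(1-c))$, with $N_0$ fixed, gives $y_1=N_0\,u(1-u)$, which does not depend on $c$. Thus Corollary~\ref{oneoutput} does not extend to all epidemics.

\smallskip
\emph{An example close to the threshold.} Take $\alpha=2$, $\rho=\sqrt2$ and $\beta=6/(3-\sqrt2)$. With $z=1+\sqrt2-u_0e^{-t}$, a solution is
\[
\kappa X=\frac{\gamma(\sqrt2-1)}2\,z^2(3-z),\qquad
\kappa Y=\frac{3\gamma}2\,(1+\sqrt2-z)(z-2)^2,\qquad
P=\frac\gamma2\,z(z-2)(3-z).
\]
At $z=1+\sqrt2$ one has $Y=0$, $P=1$, $dP/dz>0$ and $S/N=(1+\sqrt2)/\beta<1$. So this too is an epidemic for small $u_0>0$. Here $\chi(1/3)=0$ and
\[
\Rz=\frac{3(4-\sqrt2)}7>1.108 .
\]
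In both examples, $S/(N-Q)$ is a nonconstant fractional linear function of $e^{-t}$. Each of them therefore has a rational sensor with output $e^{-t}$, although their rates differ. The constant $9/8$ in Theorem~\ref{main} cannot be replaced by $1.108$, even if only the rates are to be identified.

\section{Conclusion}

When $\Rz>9/8$, and for almost all other rates, one exact record of any nonconstant algebraic function of the state identifies the rates of the SIQR model, its trajectory and the function that was measured. These are uniqueness results and give no bound on the effect of noise. As they fail for the simplified model, poor conditioning is to be expected when $Q/N$ is small. Quantifying this, and finding the exact threshold between $3(4-\sqrt2)/7$ and $9/8$, are left open.

\end{document}
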